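# THE PRICE OF WHITENING IN WITNESS AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependent witness statistics can be aggregated by whitening them and applying a test designed for independent coordinates. We determine how much this reduction must lose. We work in the Gaussian limit of $m$ witness statistics and take the worst case over their correlation matrix and the sign of the signal. Suppose that one witness, of unknown index, is an affine function of the likelihood ratio. Bonferroni's test then needs order $\log m$ times the sample size of that witness alone. We show that the best whitened test, over all whitening rules and all fixed rejection rules, needs a factor of exact order $(m\log m)^{1/3}$. The best whitened maximum needs $(m\log m)^{1/2}$. If power must be continuous in the correlation matrix, these orders rise to $m^{1/2}$ and $m/\log m$. Under that requirement, Hotelling's test is the unique maximin whitened test for every $m\ge2$, by an argument based on the Borsuk–Ulam theorem. We also determine how the four orders depend on a lower bound for the eigenvalues of the correlation matrix.

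## 1 INTRODUCTION

A two-sample test decides whether two samples share a distribution, and different tests detect different discrepancies. Anonymous (2027) combines several tests by learning $m$ witness functions on a fitting sample and evaluating their mean differences $\hat S_n$ on a testing sample. These differences are dependent, so they are whitened by $\hat\Sigma^{-1/2}$. The Max-Cov test uses the largest absolute whitened coordinate, and the Hotelling variant uses the Euclidean norm. For fixed $m$, Max-Cov is shown to be consistent once a single witness has enough signal.

That guarantee does not settle the cost of aggregation. Keeping track of $m$ in its inequality (39) shows that order $m\log m$ times the sample size of the best witness suffices. There appears to be much room for improvement. A whitening matrix is determined only up to a rotation, which could be tailored to the covariance. The maximum could also be replaced by another norm, by higher criticism, or by any combination of the whitened p-values.

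We determine how far these changes can go. Whitening turns the witnesses into $m$ unit vectors with prescribed inner products. A good whitening must rotate every such configuration into the set of directions that one fixed test detects. Two obstructions limit this. A rotation that varies continuously with the covariance is forced to come arbitrarily close to every direction. A discontinuous rotation avoids this, but it cannot align a random configuration with a test chosen in advance.

Table 1: Orders of the worst-case sample-size factor in the Gaussian limit, for correlation matrices $R\succeq\kappa I_m$ with $0\le\kappa\le1/2$. A *perfect* witness is affine in the likelihood ratio, whereas an *informative* witness merely has a large mean. A test is *stable* if its power is continuous in $R$. The last row is classical.

| Class of tests | One perfect witness | One informative witness |
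|---|---|---|
| Stable whitened maximum (includes Max-Cov) | $\min\{\kappa^{-1}\log m,\ m/\log m\}$ | $m/\log m$ |
| Any whitened maximum | $\min\{\kappa^{-1}\log m,\ (m\log m)^{1/2}\}$ | $m/\log m$ |
| Stable whitened test (includes Hotelling) | $\min\{\kappa^{-1}\log m,\ m^{1/2}\}$ | $m^{1/2}$ |
| Any whitened test | $\min\{\kappa^{-1}\log m,\ (m\log m)^{1/3}\}$ | $m^{1/2}$ |
| Any test (attained by Bonferroni) | $\log m$ | $\log m$ |

The paper makes three contributions, all in the Gaussian limit.

- **An exact optimality theorem.** The worst-case power of a stable whitened test against one perfect witness equals its worst-case power over a whole sphere. Hotelling's test is therefore the unique maximin test in this class.
- **Lower bounds for every whitening.** We bound the power of all whitening rules and all fixed rejection rules at once. If the witness is only informative, a polynomial loss occurs even when $R\succeq I_m/2$.
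- **Matching constructions.** A pivoted whitening attains the order $(m\log m)^{1/3}$ against a perfect witness. This improves polynomially on every stable whitened test.

## 2 PRELIMINARIES

Fix a level $\alpha$ and a target power $\gamma$, with $0<\alpha<\gamma<1$. The letter $Z$ denotes a standard normal vector, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal R$ be the set of positive definite $m\times m$ correlation matrices, and put $\mathcal R_\kappa=\{R\in\mathcal R:R\succeq\kappa I_m\}$.

**Gaussian limit.** Condition on the fitting sample and scale the witnesses $f=(f_1,\dots,f_m)^\top$ to unit variance. For testing-sample sizes $\bar n_x,\bar n_y$, put $n_{\rm eff}=\bar n_x\bar n_y/(\bar n_x+\bar n_y)$. For fixed $m$ and local alternatives, $\sqrt{n_{\rm eff}}\,\hat S_n$ converges to
$$S\sim N(\mu,R),$$
and $R$ is estimated consistently. We therefore test $\mu=0$ from $S$, with $R$ known.

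Every pair $(R,\mu)$ arises from a two-sample problem. Take $Q$ uniform on $\{-1,1\}^m$, take $f(x)=R^{1/2}x$, and for large $n$ let
$$\frac{dP_n}{dQ}=1+n_{\rm eff}^{-1/2}\mu^\top R^{-1}f. \tag{1}$$
The witnesses are bounded, their mean difference is $\mu/\sqrt{n_{\rm eff}}$, and their covariance tends to $R$. Thus Assumption 2 of Anonymous (2027) holds for large $n$, with bounded $L_n$ and any positive $\kappa<\lambda_{\min}(R)$.

**Alternatives.** There is an *informative witness of strength $h$* if $\|\mu\|_\infty\ge h$. There is a *perfect witness of strength $h$* if $\mu=\eta Re_j$ for some $j$ and some $|\eta|\ge h$. In that case (1) equals $1+\eta f_j/\sqrt{n_{\rm eff}}$, so $f_j$ carries all the information in the data. A perfect witness is informative.

**Whitened tests.** A *whitened test* is a pair of Borel maps $W:\mathcal R\to\mathbb R^{m\times m}$ and $\varphi:\mathbb R^m\to[0,1]$ such that
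$$W(R)RW(R)^\top=I_m,\qquad \mathbb E\varphi(Z)\le\alpha .$$
It rejects with probability $\varphi(W(R)S)$. Both maps may depend on $m,\kappa,h$, but $\varphi$ may not depend on $R$. The power is $\beta(W(R)\mu)$, where
$$\beta(\theta)=\mathbb E\varphi(\theta+Z).$$
The test is *stable* if $R\mapsto\beta(W(R)\mu)$ is continuous for every $\mu$.

A *whitened maximum* has $\varphi(y)=\mathbb 1\{\|y\|_\infty>q\}$, where $q$ is the $1-\alpha$ quantile of $\|Z\|_\infty$. Max-Cov is the case $W(R)=R^{-1/2}$. Hotelling's test rejects when $\|y\|^2$ exceeds the $1-\alpha$ quantile of $\chi^2_m$. Its power at $\|\theta\|=h$ is an increasing function of $h$, denoted by $\beta_{\rm H}(h)$. Both tests are stable.

**Price.** The *price* of a class of tests is the infimum of those $h^2$ for which some member has power at least $\gamma$, for all $R\in\mathcal R_\kappa$ and all alternatives of strength $h$. For a given small discrepancy, $h^2$ is proportional to the testing-sample size, and a witness of known index needs $h^2\asymp1$. The price is thus the sample-size factor paid for aggregation, up to a constant.

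## 3 METHODOLOGY

### 3.1 A GEOMETRIC VIEW OF WHITENING

Define the whitened direction of witness $j$ by $a_j=a_j(R)=W(R)Re_j$. Since $W(R)^\top W(R)=R^{-1}$,
$$\langle a_i,a_j\rangle=R_{ij},\qquad \langle a_j,W(R)\mu\rangle=\mu_j. \tag{2}$$
Conversely, every square matrix $A=(a_1,\dots,a_m)$ with $A^\top A=R$ comes from the whitening $W=(A^\top)^{-1}$.

A perfect witness produces the whitened mean $\eta a_j$. For each $R$, the test therefore has to detect only the $2m$ directions $\pm a_j$. The difficulty is that the same $\varphi$ must serve every $R$.

### 3.2 A PIVOTED WHITENED TEST

Symmetric whitening spreads a component shared by many witnesses over many coordinates. We first collect such components in a short block, using Cholesky steps. Given an integer $1\le k\le m$, start from $G=R$ and build $A$ row by row.

1. While some $j$ satisfies $(G^2)_{jj}>(m/k)G_{jj}$, take the smallest such $j$ as a pivot. Append the row $e_j^\top G/\sqrt{G_{jj}}$ to $A$, and replace $G$ by $G-Ge_je_j^\top G/G_{jj}$.
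2. Append the rows of $G^{1/2}$ whose indices were never pivots.

The *pivoted test* takes $k=\lceil(m\log m)^{2/3}\rceil$ and $y=(A^\top)^{-1}S$. It rejects if
$$\sum_{i\le k}y_i^2>\chi^2_{k,1-\alpha/2}\qquad\text{or}\qquad\|y\|_\infty>\sqrt{2\log(4m/\alpha)}. \tag{3}$$
Lemma C.2 shows that $A^\top A=R$, so the level is at most $\alpha$ by a union bound.

**Remark 1.** *This whitening is discontinuous. With data, it should be evaluated at a consistent estimate $\tilde R$ that is independent of the testing sample. The acceptance region is convex, and convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). The total variation distance between $N(\eta Re_j,R)$ and $N(\eta\tilde Re_j,\tilde R)$ also tends to zero in probability. The level and the perfect-witness guarantee therefore carry over for fixed $m$ as $n\to\infty$.*

## 4 THEORETICAL RESULTS

Our first result is exact and holds in every dimension.

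**Theorem 1 (Stable tests).** *Let $m\ge2$ and $h>0$. Every stable whitened test satisfies*
$$\inf_{R\in\mathcal R}\ \min_{1\le j\le m}\ \min_{\eta=\pm h}\beta\{\eta a_j(R)\}=\min_{\|\theta\|=h}\beta(\theta)\le\beta_{\rm H}(h).$$
*The inequality is strict unless $\varphi$ is Hotelling's rule almost everywhere.*

The middle term does not involve $W$. Thus no stable choice of whitening improves the worst-case power of a given rejection rule. In particular, Max-Cov has strictly smaller worst-case power than Hotelling's test for all $m\ge2$ and $h>0$.

We next allow arbitrary whitening and account for conditioning. The constants in $\asymp$ depend only on $\alpha$ and $\gamma$, and $\kappa^{-1}=\infty$ when $\kappa=0$.

**Theorem 2 (One perfect witness).** *Let $m\ge2$ and $0\le\kappa\le1/2$. The price against one perfect witness is $\asymp\min\{\kappa^{-1}\log m,\rho_m\}$, where*

- *(a) $\rho_m=m/\log m$ for stable whitened maxima;*
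- *(b) $\rho_m=m^{1/2}$ for stable whitened tests;*
- *(c) $\rho_m=(m\log m)^{1/2}$ for all whitened maxima;*
- *(d) $\rho_m=(m\log m)^{1/3}$ for all whitened tests.*

Max-Cov attains the order in (a), and hence the term $\kappa^{-1}\log m$ in every class. Hotelling's test attains $\rho_m$ in (b), and the pivoted test attains it in (d). The proof of (c) gives a whitening under which every witness has absolute correlation at least $c(\log m/m)^{1/4}$ with some whitened coordinate. It also shows that no whitening rule guarantees a larger order.

Good conditioning removes the polynomial loss for a perfect witness. It does not do so under the weaker hypothesis of the power theorem in Anonymous (2027).

**Theorem 3 (One informative witness).** *Let $m\ge2$ and $0\le\kappa\le1/2$. The price against one informative witness is $\asymp m/\log m$ for whitened maxima and $\asymp m^{1/2}$ for all whitened tests. These orders are attained by Max-Cov and Hotelling's test, respectively.*

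The factor $m\log m$ implicit in the earlier analysis can therefore be reduced by a factor of order $\log^2m$. No change of whitening reduces it further.

**Remark 2.** *Our alternatives allow witness means of either sign. For a test that is unchanged by flipping the sign of a witness, such as Max-Cov or Hotelling's test, every hard instance can be oriented so that all means are nonnegative. We make no claim for general tests on that smaller class. Max-Var, which only standardizes the coordinates, is not a whitened test and is not subject to the lower bounds.*

## 5 NUMERICAL ILLUSTRATION

Anonymous (2027) uses $m=12$ and $\alpha=0.05$. Table 2 gives the value of $h^2$ needed for worst-case power $0.8$ against a perfect witness, with $\kappa=0$. The entries come from normal and noncentral chi-square distribution functions. The Max-Cov entry uses Theorem 1 with $\theta$ proportional to $(1,\dots,1)$.

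Table 2: Approximate required values of $h^2$ for twelve witnesses.

| Known index | Bonferroni | Hotelling | Max-Cov |
|---|---|---|---|
| 7.85 | at most 13.8 | 17.3 | at least 35 |

Hotelling's test is also at least as powerful as Max-Cov in every row of Tables 3, 4 and 8 of that paper. Our worst-case bounds do not exclude large gains from whitening at particular alternatives, which those experiments also show.

## 6 CONCLUSION

In the Gaussian limit, whitening followed by a fixed rejection rule has a worst-case price that is polynomial in the number of witnesses. Against a perfect witness, the optimal exponent is $1/2$ for stable tests and $1/3$ in general. A logarithmic price over all correlation matrices requires a rejection region whose shape in whitened coordinates depends on the correlation.

## A Additional Related Work

**Choosing a whitening.** Eldar & Oppenheim (2003) and Kessy et al. (2018) choose the rotation by similarity or compression criteria. Pournaderi (2026) studies how the ordering in Cholesky whitening affects power, and pools several orderings. Kock & Preinerstorfer (2023; 2024) characterize the consistency of $p$-norm tests, with the later paper treating symmetric whitening. Lemma C.1 is a quantitative form of their analysis of the maximum. These works do not optimize worst-case power over whitening rules.

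**Losses from decorrelation.** Barnett et al. (2017) point out that decorrelation can weaken sparse signals. The closest impossibility result we know is that of Li & Fithian (2021), who bound the power of fixed-X knockoffs, where added noise does the whitening. Hall & Jin (2010) and Cai et al. (2014) exploit the precision matrix for sparse means. Such transformations lie outside our class, as does the pooling of several whitenings. We know of no earlier lower bound that covers all whitening rules and all fixed rejection rules.

**Borrowed tools.** The optimality of the chi-square test on spheres goes back to Wald (1943). The new part of Theorem 1 is the reduction from $2m$ directions to the sphere. Rule (3) combines a quadratic statistic with a maximum, in the spirit of Fan et al. (2015). Lemma C.2 uses a bound on the diagonal of a matrix square root known from quantum state discrimination (Montanaro, 2007). Lemma C.3 uses the information method of Russo & Zou (2016) and Xu & Raginsky (2017). Lemma C.4 is a form of the semigroup solution of Stein's equation (Barbour, 1990).

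## B Proof of Theorem 1

**Notation.** In the appendices, $c,C>0$ depend only on $\alpha,\gamma$ and may vary between occurrences. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. Every power function $\beta$ is 1-Lipschitz, since the total variation distance between $N(\theta,I)$ and $N(\theta',I)$ is at most $\|\theta-\theta'\|$.

**Outline.** Lemma B.1 replaces a stable whitening by a continuous one. Lemma B.2 forces a continuous whitening to place a witness near any prescribed line.

*Proof of Theorem 1.* By Lemma B.1, assume that $W$ is continuous. Fix a unit vector $x$ and $\kappa\in(0,1/2]$. Apply Lemma B.2 with $s=1$ and $E=\mathrm{span}(x)$. Some unit vector $a_j(R)$ then lies within $\sqrt\kappa$ of $E$, and hence within $2\sqrt\kappa$ of $x$ or $-x$. Letting $\kappa\to0$ shows that the vectors $\pm a_j(R)$ are dense in the unit sphere. Continuity of $\beta$ gives the equality.

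The minimum of $\beta$ on the sphere of radius $h$ is at most its average there. This average is the power against the uniform mixture on the sphere. Its likelihood ratio at $y$ is $e^{-h^2/2}\mathbb E\cosh(h\|y\|x_1)$, with $x$ uniform on the unit sphere, and this is strictly increasing in $\|y\|$. By the Neyman–Pearson lemma, Hotelling's rule is the almost everywhere unique maximizer of the average. Its power equals $\beta_{\rm H}(h)$ throughout the sphere. □

### B.1 Technical lemmas

**Lemma B.1.** *For every stable whitened test $(W,\varphi)$, there is a continuous whitening $\tilde W$ with $\beta(\tilde W(R)\mu)=\beta(W(R)\mu)$ for all $R,\mu$.*

*Proof.* The matrix $O(R)=W(R)R^{1/2}$ lies in the orthogonal group $\mathbb O_m$. Fix $\theta$ and let $R'\to R$. Then
$$|\beta(O(R')\theta)-\beta(W(R')R^{1/2}\theta)|\le\|\theta-(R')^{-1/2}R^{1/2}\theta\|\to0,$$
and stability gives $\beta(W(R')R^{1/2}\theta)\to\beta(O(R)\theta)$. Thus $R\mapsto\beta\circ O(R)$ is continuous for pointwise convergence.

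Let $\Gamma=\{U\in\mathbb O_m:\beta\circ U=\beta\}$, a closed subgroup. The map $\Gamma O\mapsto\beta\circ O$ is a continuous injection of the compact coset space $\Gamma\backslash\mathbb O_m$ into a Hausdorff space. It is therefore a homeomorphism onto its image, and $R\mapsto\Gamma O(R)$ is continuous.

A Lie group is a fibre bundle over its quotient by a closed subgroup, and every fibre bundle over a contractible manifold is trivial (Steenrod, 1951, §§7 and 11). The set $\mathcal R$ is convex and open in its affine hull. The pullback of $\mathbb O_m\to\Gamma\backslash\mathbb O_m$ to $\mathcal R$ thus has a continuous section $\tilde O(R)\in\Gamma O(R)$. Take $\tilde W(R)=\tilde O(R)R^{-1/2}$. □

**Lemma B.2.** *Let $W$ be continuous, let $0<\kappa\le1/2$, and let $E\subset\mathbb R^m$ be a subspace of dimension $s$, where $1\le s<m$. There are $R\in\mathcal R_\kappa$, a set $J$ of $s$ indices, signs $t_j$, and $z\in E$ with $\|z\|\le1$, such that for $i,j\in J$,*
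$$t_ja_j(R)=z+\xi_j,\qquad\|\xi_j\|^2\le\kappa,\qquad\langle\xi_i,\xi_j\rangle\le0\ \text{ if }i\ne j.$$

*Proof.* For $t\in[-1,1]^m$, define
$$D(t)=\mathrm{diag}\{1-(1-\kappa)t_j^2\},\qquad R(t)=(1-\kappa)tt^\top+D(t).$$
Then $R(t)\in\mathcal R_\kappa$ and $R(-t)=R(t)$.

Let $L$ consist of the vectors of values at $1,\dots,m$ of polynomials of degree at most $m-s$. It has dimension $m-s+1$, and each nonzero $x\in L$ has at least $s$ nonzero coordinates. Let $\tau(x)>0$ be the $s$th largest of the $|x_j|$, and put
$$t_j(x)=x_j/\max\{|x_j|,\tau(x)\}.$$
The map $t(x)$ is odd and continuous, and at least $s$ of its coordinates equal $\pm1$.

The projection of $W(R(t(x)))\,t(x)$ onto $E^\perp$ is thus an odd continuous map from the unit sphere of $L$ to $E^\perp$. The Borsuk–Ulam theorem states that every odd continuous map $\mathbb S^{d}\to\mathbb R^{d}$ has a zero (Matoušek, 2003). Apply it with $d=m-s$, and let $t,R,D$ correspond to a zero.

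Put $z=(1-\kappa)W(R)t\in E$. Since $(1-\kappa)tt^\top\preceq R$, we have $\|z\|^2\le1-\kappa$. Choose $J$ among the indices with $|t_j|=1$. For $j\in J$,
$$t_jRe_j=(1-\kappa)t+\kappa t_je_j,$$
so the decomposition holds with $\xi_j=\kappa t_jW(R)e_j$. The Sherman–Morrison formula gives
$$\langle\xi_i,\xi_j\rangle=\kappa^2t_it_j(R^{-1})_{ij}=\kappa\mathbb 1\{i=j\}-\frac{1-\kappa}{1+(1-\kappa)t^\top D^{-1}t}.\qquad\square$$

## C Proof of Theorem 2

We use two standard facts. First, for independent and identically distributed bounded vectors $\xi,\xi'$, the Cauchy–Schwarz inequality applied to the mixture likelihood ratio gives
$$\mathbb E\beta(\theta+\xi)\le\beta(\theta)+\big(\mathbb Ee^{\langle\xi,\xi'\rangle}-1\big)^{1/2}. \tag{4}$$
Second, an $L$-Lipschitz function $F$ satisfies the Gaussian concentration inequality
$$\log\mathbb Ee^{\lambda\{F(Z)-\mathbb EF(Z)\}}\le\lambda^2L^2/2,\qquad\lambda\in\mathbb R. \tag{5}$$
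Each tail at distance $t$ from the mean is thus at most $e^{-t^2/(2L^2)}$. For a uniform point on the unit sphere of $\mathbb R^m$, the corresponding tail bound is $2e^{-cmt^2/L^2}$ (Vershynin, 2018, Chapter 5).

It suffices to treat large $m$, here and in Appendix D. For bounded $m$, all prices lie between two positive constants. Indeed, power $\gamma$ requires $h\ge\gamma-\alpha$, while (2) gives $\|W(R)\mu\|_\infty\ge h/\sqrt m$.

### C.1 Upper bounds

Write $\theta=W(R)\mu$. By (2), $\|\theta\|\ge h$ whenever there is an informative witness. Lemma C.1 then shows that $h^2\ge Cm/\log m$ suffices for every whitened maximum.

A chi-square variable with $k$ degrees of freedom and noncentrality $\lambda$ has mean $k+\lambda$ and variance $2k+4\lambda$. By Chebyshev's inequality, the chi-square test at level $\alpha$ or $\alpha/2$ has power at least $\gamma$ once $\lambda\ge C\sqrt k$. In particular, $h^2\ge C\sqrt m$ suffices for Hotelling's test.

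Now let the witness be perfect. For Max-Cov, $\|a_j\|_\infty\ge(R^{1/2})_{jj}\ge\sqrt\kappa$. Thus $h^2\ge C\kappa^{-1}\log m$ suffices, by Lemma C.1. Max-Cov belongs to all four classes, so it remains to attain $\rho_m$ in (c) and (d).

**Part (d).** Apply Lemma C.2 with $k=\lceil(m\log m)^{2/3}\rceil$. In case (i) of that lemma, the first statistic in (3) has noncentrality at least $h^2/2$. In case (ii), some coordinate has squared mean at least $h^2k/(4m)$. The pivoted test thus has power at least $\gamma$ when
$$h^2\ge C\max\{\sqrt k,\ m\log m/k\}\asymp(m\log m)^{1/3}.$$

**Part (c).** Apply Lemma C.2 with $k=\lceil\sqrt{m\log m}\rceil$. We arrange that
$$\|a_j\|_\infty^2\ge c\sqrt{\log m/m}\quad\text{for all }j. \tag{6}$$
This already holds in case (ii). It also holds in case (i) if $p\le\sqrt{m/\log m}$.

For larger $p$, apply a Haar-distributed rotation to the first $p$ coordinates, which preserves case (ii). Representing a uniform unit vector $x\in\mathbb R^p$ as $Z/\|Z\|$ gives
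$$\mathbb P\Big(\|x\|_\infty^2\le\frac{\log p}{4p}\Big)\le\mathbb P(\|Z\|^2>4p)+\mathbb P(\|Z\|_\infty^2\le\log p)\le e^{-p/2}+e^{-2p\Phi(-\sqrt{\log p})}<\frac1m.$$
Some rotation therefore gives every column in case (i) a squared coordinate above $\log p/(8p)\ge c\log m/k$. Choosing the first such rotation in a countable dense set makes the rule Borel. This proves (6), and Lemma C.1 shows that $h^2\ge C\sqrt{m\log m}$ suffices.

### C.2 Lower bounds for stable tests

We may assume $\kappa>0$ in all lower bounds, since the case $\kappa=0$ follows from $\kappa=1/m$. Fix a small $\varepsilon\in(0,1/8)$ and put
$$h^2=\varepsilon^2\min\{\kappa^{-1}\log m,\rho_m\}.$$
For large $m$ we have $h\ge1$. In each part we find an alternative of strength $h$ with power at most $\alpha+C\varepsilon+o(1)$, uniformly over $\kappa$ and the test. This is below $\gamma$ when $\varepsilon$ is small and $m$ is large. In parts (a) and (b), Lemma B.1 lets us take $W$ continuous.

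**Part (a).** Apply Lemma B.2 with $E=\mathrm{span}\{(1,\dots,1)^\top\}$. It gives an alternative with whitened mean $hz+h\xi_j$, where
$$\|hz\|^2\le\frac{\varepsilon^2m}{\log m},\qquad\|hz\|_\infty\le\frac{\varepsilon}{\sqrt{\log m}},\qquad\|h\xi_j\|\le\varepsilon\sqrt{\log m}.$$
By (13), its power is at most $\alpha+C\varepsilon^2+Cm^{4\varepsilon-1}\log^2m$.

**Part (b).** A coordinate of a uniform unit vector satisfies $\mathbb Ee^{\lambda x_1}\le e^{\lambda^2/(2m)}$. By (4), the average of $\beta$ on any centered sphere of radius at most $h$ is therefore at most
$$\alpha+(e^{h^4/(2m)}-1)^{1/2}\le\alpha+\varepsilon^2.$$

We next find a subspace on which this bound nearly holds pointwise, following Milman (1971). Put $s=\lceil m^{1/4}\rceil$. The ball of radius $h$ in a fixed $s$-dimensional subspace has a $1/m$-net with at most $m^{2s}$ points. Rotate the subspace by a Haar-distributed matrix. Since $h^2\le\sqrt m$, the value of $\beta$ at a rotated net point exceeds its spherical average by $m^{-1/16}$ with probability at most $2\exp(-cm^{3/8})$. A union bound yields an $s$-dimensional subspace $E$ with
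$$\sup_{\theta\in E,\ \|\theta\|\le h}\beta(\theta)\le\alpha+\varepsilon^2+o(1).$$

Apply Lemma B.2 to $E$, and then apply (4) with $\xi$ uniform on $\{h\xi_j:j\in J\}$. The inner products of distinct $\xi_j$ are nonpositive, so
$$\frac1s\sum_{j\in J}\beta(ht_ja_j)\le\beta(hz)+\big(e^{h^2\kappa}/s\big)^{1/2}\le\alpha+\varepsilon^2+o(1).$$

### C.3 Lower bounds for arbitrary whitening

Let $g=(g_1,\dots,g_m)$ have independent $N(0,I_k/k)$ columns, and put $u_j=g_j/\|g_j\|$. We use the random matrix $R\in\mathcal R_\kappa$ defined by
$$R_{ij}=(1-\kappa)\langle u_i,u_j\rangle+\kappa\mathbb 1\{i=j\}. \tag{7}$$
Write $\delta=\sqrt{k/m}+\sqrt\kappa$.

**Part (c).** Take $k=\lceil\sqrt{m\log m}\rceil$. Let $v_j$ be a signed coordinate vector with $\langle a_j,v_j\rangle=\|a_j\|_\infty$. The matrix $V=(v_1,\dots,v_m)$ takes at most $(2m)^m$ values, so Lemma C.3 applies with $\iota=\log(2m)$. For some $R$ and $j$,
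$$h\|a_j\|_\infty\le h\sqrt\kappa+Ch(\log m/m)^{1/4}\le C\varepsilon\sqrt{\log m}.$$
By (13), $\beta(ha_j)\le\alpha+Cm^{C\varepsilon-1/2}\log^{3/2}m$. This is $\alpha+o(1)$ for small $\varepsilon$.

**Part (d).** Take $k=\lceil(m\log m)^{2/3}\rceil$ and $\theta_j=ha_j$. We prove that
$$\frac1m\sum_j\mathbb E\beta(\theta_j)\le\alpha+C\Big(\frac{h\delta}{\sqrt{\log m}}+\frac{h^2}{\sqrt k}+\frac h{m^{1/4}}\Big). \tag{8}$$
The right-hand side is at most $\alpha+C\varepsilon+o(1)$, as required.

*Information bound.* Suppose that the vectors $\vartheta_j$ and the bits $\chi_j$ are functions of $g$, with $\|\vartheta_j\|^2\le\Lambda$ and $\Lambda\ge1$. Let $V$ be a function of the bits and the observations $\vartheta_j+Z_j$, where the $Z_j$ are fresh independent standard normal vectors. The observations carry information at most $m\Lambda/2$ about $g$, since this bounds their expected conditional Kullback–Leibler divergence from the standard normal law. The bits add at most $m\log2$. In Lemma C.3 we may therefore take $\iota=\Lambda/2+\log2$, which gives
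$$2\sqrt{(1+\iota)/k}\le3\sqrt{\Lambda/k}. \tag{9}$$

*Decomposition of the power.* Let $w$ be the vector field that Lemma C.4 associates with $\varphi$. It does not depend on $R$. Put $\ell=\lceil\sqrt m\rceil$ and $r=\lceil\log m\rceil$.

The matrix $\mathbb E\,w(Z)w(Z)^\top$ has trace at most one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $\Pi$ project onto its $\ell$ leading eigenvectors. Put $w^\perp=(I-\Pi)w$. For independent $Z,Z'$,
$$\mathbb E\langle w^\perp(Z),w^\perp(Z')\rangle^2=\sum_{i>\ell}\lambda_i^2\le1/\ell. \tag{10}$$
Define $\bar w(\theta)=\mathbb Ew^\perp(\theta+Z)$ and $\chi_j=\mathbb 1\{\|\bar w(\theta_j)\|^2\le1/r\}$. Lemma C.4 and $\beta\le1$ give
$$\beta(\theta_j)-\alpha\le\chi_j\langle\theta_j,\mathbb E_Z\Pi w(\theta_j+Z)\rangle+\chi_j\langle\theta_j,\bar w(\theta_j)\rangle+(1-\chi_j). \tag{11}$$
We bound the average of each term over $j$ and $g$.

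*First term.* Take $v_j=\chi_j\Pi w(\theta_j+Z_j)$. Then $V$ has rank at most $\ell$, and $\nu\le1$ in Lemma C.3. That lemma and (9), with $\Lambda=h^2$, bound the average by
$$2h\sqrt{\ell/m}+3h^2/\sqrt k.$$

*Second term.* Take $v_j=\chi_jr^{-1}\sum_{i=1}^rw^\perp(\theta_j+Z_{ji})$, with independent $Z_{ji}$. Then $\mathbb E(v_j\mid g)=\chi_j\bar w(\theta_j)$ and
$$\mathbb E(\|v_j\|^2\mid g)\le\chi_j\{\|\bar w(\theta_j)\|^2+1/r\}\le2/r.$$
Lemma C.3 and (9), with $\Lambda=rh^2$, bound the average by
$$h\sqrt{2/r}\,\big(\delta+3h\sqrt{r/k}\big)\le\sqrt2\,h\delta/\sqrt{\log m}+5h^2/\sqrt k.$$

*Third term.* Let $\omega=m^{-1}\sum_j\mathbb P(\chi_j=0)$. We construct a Lipschitz function whose mean rises by order $\sqrt{\log m}$ whenever $\chi_j=0$. In this step $Z$ has dimension $2m$. Define on $\mathbb R^{2m}$
$$\psi(y,y')=\langle w^\perp(y),w^\perp(y')\rangle^2\in[0,1],\qquad H(x)=\mathbb E\psi\{(x+Z)/\sqrt2\}.$$
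The Neyman–Pearson lemma gives $H(x')\le\Phi\{\Phi^{-1}(H(x))+\|x-x'\|\}$. Put $b=\frac12\sqrt{\log m}$, and let $F$ be $b+\Phi^{-1}\circ H$ truncated to $[0,b]$. Then $F$ is 1-Lipschitz.

By (10), $\mathbb EH(Z)=\mathbb E\psi(Z)\le1/\ell$. For large $m$, Markov's inequality gives
$$\mathbb EF(Z)\le b\,\mathbb P\{H(Z)>\Phi(-b)\}\le\frac{b}{\ell\,\Phi(-b)}\le bm^{-1/4}.$$

Let $\vartheta_j=\sqrt2(\theta_j,\theta_j)$, and suppose that $\chi_j=0$. By Jensen's inequality,
$$\mathbb E_ZH(\vartheta_j+Z)=\mathbb E_Z\psi\{(\theta_j,\theta_j)+Z\}\ge\|\bar w(\theta_j)\|^4>r^{-2}.$$
We claim that $\mathbb E_ZF(\vartheta_j+Z)\ge b/4$. Otherwise (5) gives $\mathbb P_Z\{F(\vartheta_j+Z)\ge b/2\}\le e^{-b^2/32}$. On the complementary event, $H\le\Phi(-b/2)\le e^{-b^2/8}$. It would follow that $r^{-2}<2m^{-1/128}$, which is false for large $m$.

Apply Lemma C.4 to $F$, and write its vector field as $(w_1,w_2)$, with both parts in $\mathbb R^m$. Put $v_j=(w_1+w_2)(\vartheta_j+Z_j)/\sqrt2$. Then $\|v_j\|\le1$ and
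$$\mathbb E_ZF(\vartheta_j+Z)-\mathbb EF(Z)=2h\,\mathbb E(\langle a_j,v_j\rangle\mid g).$$
Average over $j$ and $g$, and use $F\ge0$. Lemma C.3 and (9), with $\Lambda=4h^2$, yield
$$\omega b/4\le bm^{-1/4}+2h\big(\delta+6h/\sqrt k\big).$$
Substituting the three bounds into (11) proves (8). This completes the proof of Theorem 2. □

### C.4 Technical lemmas

**Lemma C.1.** *Let $\beta$ be the power function of the maximum rule. For large $m$, we have $\beta(\theta)\ge\gamma$ if $\|\theta\|^2\ge Cm/\log m$ or $\|\theta\|_\infty^2\ge C\log m$. Moreover,*
$$\beta(\theta)\le\alpha+\frac Cm\sum_i\{\cosh(q\theta_i)-1\}, \tag{12}$$
$$\beta(\theta'+\theta'')\le\alpha+B(\theta')+B(\theta''),\qquad B(\theta)=\frac{C\log m}m\|\theta\|^2e^{4\sqrt{\log m}\,\|\theta\|_\infty}. \tag{13}$$

*Proof.* Let $T(x)=\mathbb P(|x+Z_1|>q)$, so that $1-\beta(\theta)=\prod_i\{1-T(\theta_i)\}$. Since $T(0)=1-(1-\alpha)^{1/m}\asymp1/m$, Mills' ratio gives $\Phi'(q)/q\asymp1/m$ and $\log m\le q^2\le4\log m$. The function $T$ is even, and
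$$T'(x)=2\Phi'(q)e^{-x^2/2}\sinh(qx).$$
Hence $0\le T(x)-T(0)\le(C/m)\{\cosh(qx)-1\}$. Together with $\beta(\theta)-\alpha\le\sum_i\{T(\theta_i)-T(0)\}$, this proves (12). To obtain (13), use $2\cosh(x+y)\le\cosh2x+\cosh2y$ and $\cosh x-1\le x^2e^{|x|}/2$.

If $\|\theta\|_\infty>2q$, then $\beta(\theta)\ge\Phi(q)\ge\gamma$. For $0\le x\le q$,
$$e^{-x^2/2}\sinh(qx)\ge e^{-qx/2}\sinh(qx)\ge\sinh(qx/2)\ge qx/2.$$
Thus $T(x)\ge T(x/2)\ge\Phi'(q)qx^2/8\ge cx^2\log m/m$ for $|x|\le2q$. When $\|\theta\|_\infty\le2q$, it follows that $1-\beta(\theta)\le\exp(-c\|\theta\|^2\log m/m)$. □

**Lemma C.2.** *The procedure of Section 3.2 makes $p<k$ pivots and returns a square matrix with $A^\top A=R$. Each column $j$ satisfies at least one of the following:*

- *(i) $\sum_{i\le p}A_{ij}^2\ge1/2$;*
- *(ii) $A_{ij}^2\ge k/(4m)$ for some $i>p$.*

*Proof.* Each pivot leaves $G$ positive semidefinite, annihilates its $j$th row and column, and preserves existing zero rows. It lowers the trace by $(G^2)_{jj}/G_{jj}>m/k$. The initial trace is $m$, so $p<k$.

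Let $G$ now denote the final residual. The outer products of the first $p$ rows of $A$ sum to $R-G$. The rows of $G^{1/2}$ at pivot indices vanish, so the other $m-p$ rows contribute $G$. Hence $A^\top A=R$.

If (i) fails, then $G_{jj}>1/2$, and $j$ was not a pivot. Hölder's inequality for the spectral measure of $G$ at $e_j$, followed by the stopping rule, gives
$$G_{jj}^3\le\{(G^{1/2})_{jj}\}^2(G^2)_{jj}\le\{(G^{1/2})_{jj}\}^2(m/k)G_{jj}.$$
Thus $\{(G^{1/2})_{jj}\}^2\ge k/(4m)$, which is (ii). □

**Lemma C.3.** *Let $R$ be given by (7), and let $W$ be any whitening rule. Let $V=(v_1,\dots,v_m)$ be a bounded random $m\times m$ matrix of rank at most $\ell\le m$, whose mutual information with $g$ is at most $m\iota$. Put $\nu^2=\mathbb E\|V\|_{\rm F}^2/m$. Then*
$$\frac1m\sum_j\mathbb E\langle a_j,v_j\rangle\le\nu\left\{\sqrt{\frac{k\wedge\ell}m}+\sqrt{\frac{\kappa\ell}m}+2\sqrt{\frac{1+\iota}k}\right\}.$$

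*Proof.* The vectors $(\sqrt{1-\kappa}\,u_j,\sqrt\kappa\,e_j)$ have the same Gram matrix as the $a_j$. Hence $a_j=\sqrt{1-\kappa}\,T_1u_j+\sqrt\kappa\,T_2e_j$, for matrices $T_1,T_2$ that depend on $g$ and have operator norm at most one. With $U=(u_1,\dots,u_m)$, duality of the operator and nuclear norms gives
$$\sum_j\langle a_j,v_j\rangle\le\|UV^\top\|_*+\sqrt\kappa\|V\|_*\le\|gV^\top\|_*+\big(\|U-g\|_{\rm F}+\sqrt{\kappa\ell}\big)\|V\|_{\rm F}. \tag{14}$$
Here $\mathbb E\|U-g\|_{\rm F}^2=m\mathbb E(\|g_1\|-1)^2\le m\mathbb E(\|g_1\|^2-1)^2=2m/k$.

For fixed $V$, the function $x\mapsto\|xV^\top\|_*$ is $\|V\|_{\rm F}$-Lipschitz in the Frobenius norm. If $g'$ is an independent copy of $g$, then
$$\mathbb E_{g'}\|g'V^\top\|_*\le\sqrt{k\wedge\ell}\,\big(\mathbb E_{g'}\|g'V^\top\|_{\rm F}^2\big)^{1/2}=\sqrt{k\wedge\ell}\,\|V\|_{\rm F}.$$
Let $K_V$ be the Kullback–Leibler divergence of the law of $g$ given $V$ from the law of $g$, so that $\mathbb EK_V\le m\iota$. Use the variational inequality $\lambda\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\lambda F}$ together with (5), and optimize over $\lambda>0$. This gives
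$$\mathbb E\big(\|gV^\top\|_*\mid V\big)\le\big(\sqrt{k\wedge\ell}+\sqrt{2K_V/k}\big)\|V\|_{\rm F}.$$
Take expectations in (14), apply the Cauchy–Schwarz inequality, and use $\sqrt2+\sqrt{2\iota}\le2\sqrt{1+\iota}$. □

**Lemma C.4.** *Let $F:\mathbb R^d\to\mathbb R$ be either Borel with values in $[0,1]$, or bounded and 1-Lipschitz. There is a Borel map $w:\mathbb R^d\to\mathbb R^d$ with $\|w\|\le1$ everywhere such that, for all $\theta$,*
$$\mathbb EF(\theta+Z)-\mathbb EF(Z)=\langle\theta,\mathbb Ew(\theta+Z)\rangle.$$

*Proof.* For $0\le t<1$, the function $F_t(x)=\mathbb EF(x+\sqrt{1-t^2}\,Z)$ is smooth. In the Lipschitz case, $\|\nabla F_t\|\le1$. In the other case, every unit vector $e$ satisfies
$$\langle e,\nabla F_t(x)\rangle=\frac{\mathbb E\{F(x+\sqrt{1-t^2}\,Z)\langle e,Z\rangle\}}{\sqrt{1-t^2}}\le\frac1{\sqrt{2\pi(1-t^2)}},$$
and this bound integrates over $[0,1)$ to $\sqrt{\pi/8}<1$. In both cases, $w(y)=\int_0^1(\nabla F_t)(ty)\,dt$ has norm at most one.

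Since $F_0(x)=\mathbb EF_t(x+tZ)$, we have $\nabla F_0(t\theta)=\mathbb E(\nabla F_t)\{t(\theta+Z)\}$. Substituting this into $F_0(\theta)-F_0(0)=\int_0^1\langle\theta,\nabla F_0(t\theta)\rangle\,dt$ proves the identity. □

## D Proof of Theorem 3

The upper bounds were proved at the start of Section C.1. For the lower bounds, it suffices to take $\kappa=1/2$. Fix a whitened test with power at least $\gamma$ against every informative witness of strength $h$.

*Every whitening uses exponentially many directions.* Let $\mathcal N$ be a maximal $1/2$-separated subset of $\{a_j(R):R\in\mathcal R_{1/2},\ j\le m\}$. Draw $R$ from (7) with $k=\lfloor m/100\rfloor$, and let $v_j\in\mathcal N$ be a point nearest to $a_j$. Then $\langle a_j,v_j\rangle\ge7/8$, so Lemma C.3 gives
$$\frac78\le\frac1{10}+\frac1{\sqrt2}+2\sqrt{\frac{1+\log|\mathcal N|}k}.$$
Hence $\log|\mathcal N|\ge cm$ for large $m$.

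*A random mean is an admissible alternative.* Sudakov's inequality states that a $1/2$-separated set satisfies $\mathbb E\max_{v\in\mathcal N}\langle v,Z\rangle\ge c\sqrt{\log|\mathcal N|}$ (Vershynin, 2018, Chapter 7). By (5), there is a constant $c_0>0$ for which the event
$$\mathcal E=\Big\{\max_{v\in\mathcal N}\langle v,Z\rangle\ge c_0\sqrt m\Big\}$$
has probability $1-o(1)$. Put $\sigma=h/(c_0\sqrt m)$. On $\mathcal E$, some $R\in\mathcal R_{1/2}$ and $j$ satisfy $\langle a_j(R),\sigma Z\rangle\ge h$. By (2), the mean $\mu=W(R)^{-1}\sigma Z$ then has $\mu_j\ge h$, so $\beta(\sigma Z)\ge\gamma$. Consequently,
$$\gamma-o(1)\le\mathbb E\beta(\sigma Z)=\mathbb E\varphi\big(\sqrt{1+\sigma^2}\,Z\big). \tag{15}$$

*Detecting the variance inflation.* The Kullback–Leibler divergence of $N(0,(1+\sigma^2)I_m)$ from $N(0,I_m)$ is at most $m\sigma^4/4$. By Pinsker's inequality, the right-hand side of (15) is at most $\alpha+\sigma^2\sqrt{m/8}$. This forces $h^2\ge c\sqrt m$.

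For the maximum rule, (12) bounds the same quantity by $\alpha+C(e^{q^2\sigma^2/2}-1)$. This forces $\sigma^2\ge c/\log m$, and hence $h^2\ge cm/\log m$. □
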